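\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}
\title{Quasi-distance Proximal Point Method:\\
Acceleration and Strong Convergence by Asymmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rocha, Oliveira and Greg\'orio regularized a proximal point method for
multi-objective programming with a quasi-distance, and showed that convergence
along subsequences survives the loss of symmetry. Here it is shown that
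asymmetry can improve the proximal point method. Every normed space carries an
explicit quasi-distance, equivalent to the norm and convex in its first
argument, for which the method with a constant parameter has residual $O(1/k)$
on every monotone operator with a zero. The constant is absolute and the order
is optimal. Convex symmetric distances, asymmetric norms and smooth regularizers
such as Bregman distances cannot do better than $1/\sqrt k$. In a Hilbert space,
a quasi-distance arbitrarily close to the norm gives the rate $O(1/k)$ and also
strong convergence, the latter for the multi-objective method as well. Strong
convergence fails for every convex symmetric distance equivalent to the norm, in
every infinite-dimensional normed space.
\end{abstract}

\section{Introduction}

The subject of this paper is the inclusion problem
\begin{equation}\label{incl}
\text{find } x\in X \text{ such that } 0\in T(x),
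\end{equation}
where $X$ is a real normed space and $T:X\rightrightarrows X^*$ is monotone,
together with the multi-objective problem
\begin{equation}\label{mop}
\min\ \{F(x):\ x\in X\},
\end{equation}
where $F=(F_1,\dots,F_m)$ has continuous convex components, at least one of them
coercive. Problem (\ref{incl}) includes convex minimization, convex-concave
saddle problems and monotone games, in which each objective belongs to a
different agent.

Given a regularizer $d$, a point $x^0$ and parameters $\mu_k>0$, the proximal
point method for (\ref{incl}) is the scheme
\begin{equation}\label{ppm}
0\in T(x^k)+\mu_k\,\partial d(\cdot,x^{k-1})(x^k),\qquad k=1,2,\dots
\end{equation}
The classical case, due to Martinet \cite{Martinet} and Rockafellar
\cite{Rock76}, is $d(x,y)=\frac12\|x-y\|^2$ in a Hilbert space. It has two
well-known weaknesses. For constant $\mu_k$, the residual $\dist(0,T(x^k))$
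decays like $1/\sqrt k$ in the worst case (Brezis and Lions \cite{BL}, Gu and
Yang \cite{GY}). Moreover, the iterates may fail to converge in norm (G\"uler
\cite{Guler}).

The known remedies add a step to the scheme. Solodov and Svaiter \cite{SS}
obtain strong convergence by an extra projection. Averaging with an anchor
point, as in Halpern \cite{Halpern}, gives the rate $O(1/k)$: see Sabach and
Shtern \cite{Sabach}, Lieder \cite{Lieder}, Kim \cite{Kim} and, for optimality,
Park and Ryu \cite{PR}. Suh, Park and Ryu \cite{SPR} reach the same rate with
averaging coefficients computed from the current residual. These results apply
to (\ref{incl}) in Hilbert spaces, where resolvents are nonexpansive. For
non-Euclidean regularizers $d(x,y)=\phi(y-x)$ in finite dimension, Laude and
Patrinos \cite{LP} study convergence along subsequences.

Another line of work takes $d=\frac12q^2$, where $q$ is a quasi-distance, that
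is, a distance without the axiom of symmetry. Moreno, Oliveira and Soubeyran
\cite{Moreno} used it to model costs to change, under the condition
\begin{equation}\label{equiv}
\alpha\|x-y\|\le q(x,y)\le\beta\|x-y\|\qquad(\alpha,\beta>0).
\end{equation}
Building on Greg\'orio and Oliveira \cite{GO}, Rocha, Oliveira and Greg\'orio
\cite{ROG} applied it to (\ref{mop}) in $\R^n$. Their $(LQDPS)$ method starts
from $(x^0,z^0)$, with $z^0\in\R^m_{++}$, and takes $(x^k,z^k)$ to be a
minimizer of
\begin{equation}\label{lqdps}
f(x,z)+\nu_k\sum_{i=1}^m\Big(\frac{z_i}{z_i^{k-1}}-\log\frac{z_i}{z_i^{k-1}}-1\Big)
+\frac{\mu_k}{2}q^2(x,x^{k-1})
\end{equation}
over $\Omega^{k-1}\times\R^m_{++}$. Here $f$ is a scalarization of $F$,
$\nu_k>0$ and $\Omega^k=\{x:F_i(x)\le F_i(x^k)\ \forall i\}$. They proved that
the accumulation points are weak Pareto solutions; see also \cite{ROGS}. In
these papers asymmetry is a feature of the model and an obstacle in the
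analysis. They leave open whether a quasi-distance can make the method converge
better than a distance does.

We show that it can remove both weaknesses, with no change to the scheme. Call a
quasi-distance \emph{admissible} if it satisfies (\ref{equiv}) and is convex in
its first argument, and put $\sigma_k=\sum_{j=1}^k1/\mu_j$.
\begin{enumerate}
\item Every normed space has an explicit admissible quasi-distance, free of
parameters, such that
\[
\dist(0,T(x^k))\le\frac{C\max\{\|x^0\|,\|w\|\}}{\sigma_k}
\]
for every monotone $T$ and every zero $w$ of $T$. The constant $C$ is absolute
(Theorem \ref{main}). No smoothness or uniform convexity of the norm is needed,
so the bound holds in $\ell_1^n$ and $\ell_\infty^n$ uniformly in $n$. No
admissible quasi-distance gives a better order (Remark \ref{optimal}).
\item In a Hilbert space, there are admissible quasi-distances with
$\beta/\alpha$ arbitrarily close to $1$ that give the rate $O(1/\sigma_k)$ and
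strong convergence whenever $\sigma_k\to\infty$ (Theorem \ref{hilbert}). With
them, the whole $(LQDPS)$ sequence converges strongly to a weak Pareto solution
(Theorem \ref{pareto}).
\item For constant parameters, the rate is no better than $1/\sqrt k$ for every
admissible quasi-distance that is symmetric or translation invariant, and for
every smooth nondegenerate regularizer (Theorem \ref{slow}). G\"uler's
phenomenon occurs for every admissible symmetric distance in every
infinite-dimensional normed space (Theorem \ref{nonconv}).
\end{enumerate}

The reason for the acceleration is that, for a quasi-distance, the first half of
a straight move can cost less than half of the whole move. The triangle
inequality turns this saving into a decrease of the residual at the next step
(Lemma \ref{basic}). For an admissible symmetric distance the saving is always
zero.

Several ingredients come from earlier work. Without the saving, Lemma
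\ref{basic} is the familiar monotonicity of the residual \cite{BL,LP}. Our
formulas are modelled on the Funk metric \cite{PT} and on weighted quasi-metrics
\cite{Matthews}, and the decay of the residual resembles that of the duality gap
along best response dynamics \cite{HS}. In the Hilbert case the asymmetry acts
as a pull towards an anchor, so \cite{SPR} is the closest result on rates that
we know. Lemma \ref{pull} adapts the standard argument for the prox-Tikhonov
method \cite{LM,Xu}.

Section \ref{sqd} constructs the quasi-distances, and Section \ref{sprel}
recalls what is needed about (\ref{incl}) and (\ref{mop}). Section \ref{smethod}
treats the existence of the iterates, the stop criterion and convergence.
Section \ref{sdist} contains the negative results, and Section \ref{sex} gives
two examples.

\section{Quasi-distances and Their Subdifferentials}\label{sqd}

We write $B^*$ for the closed unit ball of $X^*$ and $t_+=\max\{t,0\}$. The
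number $q(x,y)$ is read as the cost of moving from $y$ to $x$.

\subsection{Quasi-Distance}

\begin{definition}
A map $q:X\times X\to\R_+$ is an \emph{admissible quasi-distance} if it
satisfies (\ref{equiv}), the triangle inequality $q(x,y)\le q(x,v)+q(v,y)$
holds, and $q(\cdot,y)$ is convex for every $y$. Its \emph{defect} is
\[
D_q(x,y)=q(x,y)-2q\Big(\frac{x+y}{2},y\Big).
\]
\end{definition}

The triangle inequality makes $q(\cdot,y)$ Lipschitz with constant $\beta$, and
convexity gives $0\le D_q\le q$. For any family $\Phi$ of convex functions, the
expression $\sup_{\varphi\in\Phi}[\varphi(x)-\varphi(y)]$ satisfies the triangle
inequality and is convex in $x$. The following examples are sums of such
expressions. The maxima in them are attained because $B^*$ is weak$^*$ compact.

\begin{example}\label{exX}
For $u\in B^*$ let
$\varphi_u(x)=\ip{u}{x}+\frac16\sqrt{\ip{u}{x}^2+\|x\|^2}$, and define
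\[
q_0(x,y)=\max_{u\in B^*}\,[\varphi_u(x)-\varphi_u(y)],\qquad
q_X(x,y)=q_0(x,y)+60\,(\|x\|-\|y\|)_+ .
\]
\end{example}

\begin{example}\label{exH}
Fix $0<\theta\le1/3$ and a length $\ell>0$. With
$g(t)=t+\theta\sqrt{\ell^2+t^2}$, define
\[
q_\theta(x,y)=\max_{u\in B^*}\,[g(\ip{u}{x})-g(\ip{u}{y})].
\]
If $X$ is a Hilbert space, put $\psi(x)=\sqrt{\ell^2+\|x\|^2}$ and define also
\[
q_H(x,y)=\|x-y\|+\theta\,(\psi(x)-\psi(y)).
\]
\end{example}

By translation, any other point can play the role of the origin in these
formulas. The next proposition says that $q_X$ has a definite defect on every
move that changes the norm by little in comparison with its length.

\begin{proposition}\label{defX}
The map $q_0$ is admissible with $\alpha=3/4$ and $\beta=5/4$, and $q_X$ is
admissible with $\alpha=3/4$ and $\beta=245/4$. If $x\ne y$ and
$\|x\|,\|y\|\le\rho$, then
\begin{equation}\label{defect}
\frac{D_{q_X}(x,y)}{q_X(x,y)}\ \ge\
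\frac{\|x-y\|-6\,\big|\|x\|-\|y\|\big|}{3060\,\rho}.
\end{equation}
\end{proposition}

\begin{proof}
The function $n_u(x)=\sqrt{\ip{u}{x}^2+\|x\|^2}$ is a norm, and
$n_u\le\sqrt2\,\|\cdot\|$. Hence
\begin{equation}\label{quarter}
|\varphi_u(x)-\varphi_u(y)-\ip{u}{x-y}|\le\tfrac14\|x-y\|,
\end{equation}
which gives the values of $\alpha$ and $\beta$.

Put $s=\|x-y\|$, $\delta=\big|\|x\|-\|y\|\big|$ and $\bar x=(x+y)/2$. Since the
defect is nonnegative, we may assume $s\ge6\delta$. Let $u$ attain the maximum
in $q_0(\bar x,y)$. As $q_0(\bar x,y)\ge3s/8$, inequality (\ref{quarter}) yields
$\tau:=\ip{u}{x-y}\ge s/2$.

Consider the vectors $a=(\ip{u}{x},\|x\|)$ and $b=(\ip{u}{y},\|y\|)$ of the
Euclidean plane. Then $2n_u(\bar x)\le|a+b|$, so
\begin{align*}
6D_{q_0}(x,y)&\ge6\,[\varphi_u(x)+\varphi_u(y)-2\varphi_u(\bar x)]\\
&\ge|a|+|b|-|a+b|=\frac{|a-b|^2-(|a|-|b|)^2}{|a|+|b|+|a+b|}.
\end{align*}
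The denominator is at most $4\sqrt2\,\rho$. The first coordinate of $a+b$ has
modulus at most $(|a|+|b|)/\sqrt2$, and therefore
\[
\big||a|-|b|\big|=\frac{|(a+b)\cdot(a-b)|}{|a|+|b|}\le\frac{\tau}{\sqrt2}+\delta .
\]
Since $|a-b|^2=\tau^2+\delta^2$, the numerator is at least
$\frac12\tau(\tau-2\sqrt2\,\delta)\ge\frac18s(s-6\delta)$. Thus
$D_{q_0}(x,y)\ge s(s-6\delta)/(272\rho)$.

The second term of $q_X$ is convex in $x$ and vanishes at $y$, so
$D_{q_X}\ge D_{q_0}$. Finally, $q_X(x,y)\le\frac54s+60\delta\le\frac{45}{4}s$,
and (\ref{defect}) follows.
\end{proof}

\begin{proposition}\label{defH}
Let $q$ be $q_\theta$ or $q_H$, and put
$\Lambda(\rho)=(\ell^2+\rho^2)^{3/2}/\ell^2$. Then $q$ is admissible with
$\alpha=1-\theta$ and $\beta=1+\theta$, and
\[
D_q(x,y)\ge\frac{\theta}{30\Lambda(\rho)}\,q^2(x,y)
\qquad\text{whenever }\|x\|,\|y\|\le\rho .
\]
\end{proposition}

\begin{proof}
The values of $\alpha$ and $\beta$ follow from $|g'-1|\le\theta$ and
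$\|\nabla\psi\|\le1$. Let $s$ and $\bar x$ be as above. If $u$ attains
$q_\theta(\bar x,y)$, then
$\ip{u}{\bar x-y}\ge\frac{1-\theta}{1+\theta}\cdot\frac s2\ge\frac s4$. Since
$g''\ge\theta/\Lambda(\rho)$ on $[-\rho,\rho]$,
\[
D_{q_\theta}(x,y)\ge g(\ip{u}{x})+g(\ip{u}{y})-2g(\ip{u}{\bar x})
\ge\frac{\theta s^2}{16\Lambda(\rho)}.
\]
The Hessian of $\psi$ is at least $1/\Lambda(\rho)$ on the ball of radius
$\rho$, so
$D_{q_H}(x,y)=\theta[\psi(x)+\psi(y)-2\psi(\bar x)]\ge\theta s^2/(4\Lambda(\rho))$.
In both cases it remains to use $s\ge\frac34q(x,y)$.
\end{proof}

The symmetric case of the next result is due to Witzgall \cite{Witzgall}. The
proof is short, and we include it.

\begin{proposition}\label{witz}
If an admissible quasi-distance $q$ is symmetric or translation invariant, then
$D_q=0$ and $q(x,y)=N(x-y)$ with $N$ convex and positively homogeneous. In the
symmetric case $N$ is an equivalent norm.
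\end{proposition}

\begin{proof}
Let $\bar x=(x+y)/2$. If $q$ is symmetric, then
$q(x,\bar x)=q(\bar x,x)\le\frac12q(x,y)$. If $q$ is translation invariant, then
$q(x,\bar x)=q(\bar x,y)\le\frac12q(x,y)$. In both cases the triangle inequality
gives $q(\bar x,y)\ge\frac12q(x,y)$, so $D_q=0$.

Hence $q(y+v,y)=2^{-n}q(y+2^nv,y)$ for all $n$. This differs from
$N(v):=q(v,0)=2^{-n}q(2^nv,0)$ by at most $2^{1-n}\beta\|y\|$, so
$q(y+v,y)=N(v)$. The function $t\mapsto N(tv)/t$ is nondecreasing on
$(0,\infty)$ and unchanged when $t$ is doubled, so it is constant.
\end{proof}

\subsection{Subdifferential Estimates}

The symbol $\partial$ denotes the subdifferential of a convex function, or the
gradient of a differentiable one. For a continuous convex function $h\ge0$ we
have the chain rule $\partial(\frac12h^2)(x)=h(x)\partial h(x)$.

\begin{proposition}\label{subg}
Let $q$ be admissible and $\zeta\in\partial q(\cdot,y)(x)$. Then
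\begin{enumerate}
\item[\rm(i)] $\ip{\zeta}{x-y}\ge q(x,y)$;
\item[\rm(ii)] $\ip{\zeta}{v-x}\le q(v,x)-D_q(v,x)$ for all $v\in X$. In
particular, $\|\zeta\|\le\beta$.
\end{enumerate}
\end{proposition}

\begin{proof}
Item (i) is the subgradient inequality at $y$. For (ii), put $\bar v=(v+x)/2$.
The subgradient and triangle inequalities give
$\frac12\ip{\zeta}{v-x}\le q(\bar v,y)-q(x,y)\le q(\bar v,x)$.
\end{proof}

\section{Monotone inclusions and multi-objective programming - preliminary concepts}
\label{sprel}

\begin{definition}
An operator $T:X\rightrightarrows X^*$ is \emph{monotone} if
$\ip{t-t'}{x-x'}\ge0$ whenever $t\in T(x)$ and $t'\in T(x')$. It is
\emph{maximal monotone} if it has no proper monotone extension.
\end{definition}

\begin{proposition}[\cite{Rock70}; \cite{Zeidler}, Chapter 32]\label{mono}
Let $T$ be maximal monotone on a reflexive Banach space.
\begin{enumerate}
\item[\rm(i)] The set $T^{-1}(0)$ is closed and convex. It contains the weak
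limit of every weakly convergent sequence with $\dist(0,T(x^k))\to0$.
\item[\rm(ii)] If $h$ is continuous and convex, $T+\partial h$ is maximal
monotone.
\item[\rm(iii)] If $\dist(0,T(x))\to\infty$ as $\|x\|\to\infty$, then $T$ is
surjective.
\end{enumerate}
\end{proposition}

\begin{definition}
A point $x^*$ is a \emph{weak Pareto solution} of (\ref{mop}) if no $x$
satisfies $F_i(x)<F_i(x^*)$ for all $i$.
\end{definition}

As in \cite{GO,ROG}, the scalarization in (\ref{lqdps}) is a function
$f:X\times\R^m_+\to\R$ with the properties below. We also assume that it is
continuous.
\begin{itemize}
\item[(P1)] $f$ is bounded below.
\item[(P2)] $f$ is convex.
\item[(P3)] If $F_i(x)\le F_i(y)$ for all $i$, then $f(x,z)\le f(y,z)$ for all
$z$. If all the former inequalities are strict, so is the latter.
\item[(P4)] The derivatives $\partial f/\partial z_i$ exist, and they are
continuous and nonnegative.
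\end{itemize}
An example is $f(x,z)=\sum_i\exp(z_i+F_i(x))$.

\section{Quasi-Distance Proximal point $(QDP)$ Method}\label{smethod}

\noindent{\bf The $(QDP)$ Method:}\\
Let $T$ be monotone and $q$ admissible. Given $x^0\in X$ and $\mu_k>0$, find
$x^k$ such that
\begin{equation}\label{qdp}
0\in T(x^k)+\frac{\mu_k}{2}\,\partial q^2(\cdot,x^{k-1})(x^k),\qquad k=1,2,\dots
\end{equation}

\noindent{\bf Notation:} For the $k$th step we write
\[
s_k=\|x^k-x^{k-1}\|,\quad r_k=q(x^k,x^{k-1}),\quad
D_k=D_q(x^k,x^{k-1}),\quad p_k=\mu_kr_k .
\]
The solution of (\ref{qdp}) need not be unique. The estimates below hold for
every sequence that satisfies it.

\subsection{Well-posedness}

\begin{proposition}[Well-posedness]
Let $X$ be a reflexive Banach space. If $T$ is maximal monotone, then
(\ref{qdp}) has a solution for every $k$. The subproblems (\ref{lqdps}) also
have solutions.
\end{proposition}

\begin{proof}
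Put $h=\frac{\mu_k}{2}q^2(\cdot,x^{k-1})$, and fix $y$ and $t'\in T(y)$. For
$t\in T(x)$ and $\xi\in\partial h(x)$ we have
$\ip{t+\xi}{x-y}\ge\ip{t'}{x-y}+h(x)-h(y)$. By (\ref{equiv}) the right side
grows quadratically in $\|x\|$. Proposition \ref{mono} now shows that
$T+\partial h$ is surjective.

The set $\Omega^{k-1}$ is closed and convex, and it is bounded because one
objective is coercive. By (P1), on each sublevel set of (\ref{lqdps}) the
variable $z$ stays in a compact subset of $\R^m_{++}$. The sublevel sets of this
continuous convex function are therefore weakly compact, and its minimum is
attained.
\end{proof}

\begin{corollary}[Characterization]
Inclusion (\ref{qdp}) holds if and only if there are $t^k\in T(x^k)$ and
$\zeta^k\in\partial q(\cdot,x^{k-1})(x^k)$ with $t^k=-p_k\zeta^k$. In that case
$\|t^k\|\le\beta p_k$, and for all $i,j\ge1$ and every zero $w$ of $T$,
\begin{equation}\label{monot}
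p_i\ip{\zeta^i}{x^i-x^j}\le p_j\ip{\zeta^j}{x^i-x^j},\qquad
p_i\ip{\zeta^i}{x^i-w}\le0 .
\end{equation}
\end{corollary}

\begin{proof}
Apply the chain rule, Proposition \ref{subg}(ii) and the monotonicity of $T$.
\end{proof}

\begin{lemma}\label{basic}
For $k\ge2$ we have $p_kr_k\le p_{k-1}(r_k-D_k)$. In particular, $\{p_k\}$ is
nonincreasing.
\end{lemma}

\begin{proof}
Use Proposition \ref{subg}(i), then (\ref{monot}), then Proposition
\ref{subg}(ii):
\[
p_kr_k\le p_k\ip{\zeta^k}{x^k-x^{k-1}}\le p_{k-1}\ip{\zeta^{k-1}}{x^k-x^{k-1}}
\le p_{k-1}(r_k-D_k).\qedhere
\]
\end{proof}

\subsection{STOP CRITERION}

\begin{proposition}[Stop criterion]
If $x^k=x^{k-1}$, then $0\in T(x^k)$ and $x^j=x^k$ for all $j\ge k$.
\end{proposition}

\begin{proof}
Here $p_k=0$, so $t^k=0$. By Lemma \ref{basic}, $p_j=0$ for all $j\ge k$.
\end{proof}

When estimating $t^k$ we may therefore assume that $p_1,\dots,p_k$ are positive.

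\subsection{CONVERGENCE}

We begin with the case in which the defect has a uniform lower bound along the
sequence.

\begin{proposition}\label{uniform}
If $\kappa>0$ and $D_j\ge\kappa r_j^2$ for all $j$, then
$\|t^k\|\le\beta/(\kappa\sigma_k)$. In particular, if $q$ is $q_\theta$ or $q_H$
and $\|x^j\|\le\rho$ for all $j$, then
\[
\|t^k\|\le\frac{40\Lambda(\rho)}{\theta\,\sigma_k}.
\]
\end{proposition}

\begin{proof}
For $j\ge2$, Lemma \ref{basic} gives $p_j\le p_{j-1}(1-\kappa r_j)$. Dividing by
$p_jp_{j-1}$, we get $1/p_j\ge1/p_{j-1}+\kappa/\mu_j$. Also
$\kappa r_1^2\le D_1\le r_1$, so $1/p_1\ge\kappa/\mu_1$. Summing,
$1/p_k\ge\kappa\sigma_k$. The last statement follows from Proposition
\ref{defH}.
\end{proof}

This proposition needs a bound on the iterates, and its constant is of order
$\rho$ only when $\ell$ is comparable with $\rho$. The quasi-distance $q_X$ is
free of both restrictions. Its defect vanishes on moves along a ray from the
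origin, so the proof must show that the sequence cannot spend most of its length
going back and forth radially.

\begin{theorem}[Acceleration]\label{main}
Let $X$ be a normed space and $T$ a monotone operator with a zero $w$. Let
$\{x^k\}$ be generated by the $(QDP)$ method with $q=q_X$ and arbitrary
$\mu_k>0$, and put $R=\max\{\|x^0\|,\|w\|\}$. Then, for all $k\ge1$,
\[
\|x^k\|\le\frac{49}{47}R\qquad\text{and}\qquad
\dist(0,T(x^k))\le\|t^k\|\le\frac{CR}{\sigma_k},
\]
where $C=1.5\cdot10^6$.
\end{theorem}

\begin{proof}
Put $\rho_j=\|x^j\|$ and $\rho=\frac{49}{47}R$. Call step $j$ \emph{outward} if
$\rho_j>\rho_{j-1}$ and \emph{inward} if $\rho_j<\rho_{j-1}$.

If step $j$ is inward, then $q_X(\cdot,x^{j-1})$ agrees with
$q_0(\cdot,x^{j-1})$ near $x^j$, so $\|\zeta^j\|\le5/4$. If step $i$ is outward,
then $p_i>0$, and near $x^i$ the function $q_X(\cdot,x^{i-1})$ equals
$q_0(\cdot,x^{i-1})+60\|\cdot\|$ up to a constant. Its derivative at $x^i$ in
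the direction $y-x^i$ is at most $\frac54\|y-x^i\|+60(\|y\|-\rho_i)$. Hence
\begin{equation}\label{out}
\ip{\zeta^i}{x^i-y}\ge60(\rho_i-\|y\|)-\tfrac54\|x^i-y\|\qquad\forall y\in X .
\end{equation}

{\bf (i) The sequence is bounded.} If step $i$ is outward, then (\ref{monot})
and (\ref{out}) with $y=w$ give $60(\rho_i-\|w\|)\le\frac54(\rho_i+\|w\|)$, that
is, $\rho_i\le\frac{49}{47}\|w\|$. The other steps do not increase the norm, so
$\rho_j\le\rho$ for all $j$.

{\bf (ii) After an outward step, the norm falls slowly.} Let step $i$ be outward
and step $j>i$ inward. Since $p_j\le p_i$, inequality (\ref{monot}) gives
$\ip{\zeta^i}{x^i-x^j}\le\frac54\|x^i-x^j\|$. With $y=x^j$ in (\ref{out}) we
obtain
\begin{equation}\label{hairpin}
\rho_i-\rho_j\le\tfrac1{24}\|x^i-x^j\| .
\end{equation}
Now fix $1\le a\le k$ and put
\[
S=\sum_{a<j\le k}s_j,\qquad V^+=\sum_{a<j\le k}(\rho_j-\rho_{j-1})_+,\qquad
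V^-=\sum_{a<j\le k}(\rho_{j-1}-\rho_j)_+ .
\]
Among the steps $a+1,\dots,k$, consider the maximal runs of consecutive steps
that are not outward. A run that begins with step $a+1$ contributes at most
$\rho_a$ to $V^-$. Any other run is preceded by an outward step $i$. If it
contributes to $V^-$, let $j$ be its last inward step. Its contribution is then
$\rho_i-\rho_j$, which by (\ref{hairpin}) is at most
$\frac1{24}(s_{i+1}+\dots+s_j)$. Thus $V^-\le\rho_a+S/24$. Since
$V^+=V^-+\rho_k-\rho_a$, we conclude that
\begin{equation}\label{var}
V^+\le\rho+S/24\qquad\text{and}\qquad V^-\le\rho+S/24 .
\end{equation}

{\bf (iii) The cost is logarithmic in the gain.} By Lemma \ref{basic},
$\log(p_{j-1}/p_j)\ge D_j/r_j$. Summing, and using (\ref{defect}) and
(\ref{var}),
\[
\log\frac{p_a}{p_k}\ge\frac{S-6(V^++V^-)}{3060\rho}\ge\frac{S/2-12\rho}{3060\rho}.
\]
So $S\le24\rho+6120\rho\log(p_a/p_k)$. Moreover $r_a\le\frac52\rho+60\rho$, and
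\[
\sum_{a<j\le k}r_j\le\tfrac54S+60V^+\le\tfrac{15}{4}S+60\rho .
\]
Together these give
\begin{equation}\label{cost}
\sum_{j=a}^kr_j\le\rho\Big(213+22950\log\frac{p_a}{p_k}\Big).
\end{equation}

{\bf (iv) The rate.} For $0<\tau\le1$, the indices $j\le k$ with
$p_k/p_j\ge\tau$ form an interval $\{a,\dots,k\}$, and $p_a/p_k\le1/\tau$. Since
$1/\mu_j=r_j/p_j$, inequality (\ref{cost}) yields
\begin{align*}
p_k\sigma_k=\sum_{j=1}^kr_j\frac{p_k}{p_j}
&=\int_0^1\sum_{j\le k:\ p_k/p_j\ge\tau}r_j\ d\tau\\
&\le\rho\int_0^1\Big(213+22950\log\frac1\tau\Big)d\tau=23163\,\rho .
\end{align*}
Finally $\|t^k\|\le\frac{245}{4}p_k$, and
$\frac{245}{4}\cdot23163\cdot\frac{49}{47}<1.5\cdot10^6$.
\end{proof}

If the origin is placed at $x^0$, then $R$ is the distance from $x^0$ to the
solution $w$. This distance need not be known to run the method.

\begin{remark}[Optimality]\label{optimal}
Let $q$ be any admissible quasi-distance. By Proposition \ref{subg}(i),
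$\|t^j\|s_j\ge\mu_jr_j^2$, so $s_j\le\|t^j\|/(\alpha^2\mu_j)$. Fix $k$ and
$w\ne0$. Take $x^0=0$ and $T=\varepsilon\,\partial\|\cdot-w\|$, where
$\varepsilon=\alpha^2\|w\|/(2\sigma_k)$. Then $\|x^k\|\le\|w\|/2$, so $x^k\ne w$
and
\[
\dist(0,T(x^k))=\frac{\alpha^2\|w\|}{2\sigma_k}.
\]
Thus Theorem \ref{main} is optimal up to the constant. With $\sup_k\sigma_k$ in
place of $\sigma_k$, the same example shows that $\sigma_k\to\infty$ is
necessary for convergence to a zero.
\end{remark}

We turn to the convergence of the iterates in a Hilbert space.

\begin{lemma}\label{pull}
Let $Z$ be a nonempty closed convex subset of a Hilbert space. Suppose that,
whenever $x^k\ne x^{k-1}$, the gradient $\zeta^k$ of $q_H(\cdot,x^{k-1})$ at
$x^k$ satisfies $\ip{\zeta^k}{x^k-w}\le0$ for all $w\in Z$. Then
\[
\|x^k-w\|\le\max\{\|x^0-w\|,\|w\|\}\qquad\forall w\in Z .
\]
If all weak cluster points of $\{x^k\}$ belong to $Z$, then $\{x^k\}$ converges
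strongly to a point of $Z$.
\end{lemma}

\begin{proof}
Put $a_k=\theta s_k/\psi(x^k)$. If $s_k>0$, then
$s_k\zeta^k=(1+a_k)x^k-x^{k-1}$, and the hypothesis becomes
\begin{equation}\label{tikh}
(1+a_k)\|x^k-w\|^2\le\ip{x^{k-1}-w}{x^k-w}+a_k\ip{-w}{x^k-w}.
\end{equation}
This also holds if $s_k=0$. The Cauchy--Schwarz inequality gives
$(1+a_k)\|x^k-w\|\le\|x^{k-1}-w\|+a_k\|w\|$, and the bound follows by induction.

If $\sum s_k<\infty$, the sequence is Cauchy and we are done. Otherwise
$\sum a_k=\infty$, because $\{\psi(x^k)\}$ is bounded. Let $w$ be the point of
least norm in $Z$, and put $e_k=\|x^k-w\|^2$. By (\ref{tikh}),
\[
(1+2a_k)e_k\le e_{k-1}+2a_k\ip{-w}{x^k-w}.
\]
Since the weak cluster points lie in $Z$, $\limsup\ip{-w}{x^k-w}\le0$. Given
$\varepsilon>0$, we therefore have
$(e_k-\varepsilon)_+\le(e_{k-1}-\varepsilon)_+/(1+2a_k)$ for all large $k$. As
$\prod(1+2a_k)=\infty$, it follows that $\limsup e_k\le\varepsilon$. Hence
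$x^k\to w$.
\end{proof}

\begin{theorem}[Strong convergence]\label{hilbert}
Let $X$ be a Hilbert space, $T$ a maximal monotone operator with a zero $w$, and
$R=\max\{\|x^0\|,\|w\|\}$. The $(QDP)$ method with $q=q_H$ satisfies
\[
\dist(0,T(x^k))\le\frac{40\Lambda(3R)}{\theta\,\sigma_k}.
\]
If $\sigma_k\to\infty$, then $\{x^k\}$ converges strongly to a zero of $T$.
\end{theorem}

\begin{proof}
By (\ref{monot}), Lemma \ref{pull} applies with $Z=T^{-1}(0)$, so
$\|x^k\|\le3R$. Proposition \ref{uniform} gives the rate. If
$\sigma_k\to\infty$, the weak cluster points lie in $Z$ by Proposition
\ref{mono}(i), and Lemma \ref{pull} gives strong convergence.
\end{proof}

For comparison, the classical method needs $\sum1/\mu_k^2=\infty$ to guarantee
even weak convergence \cite{BL}.

\begin{theorem}[Multi-objective convergence]\label{pareto}
Let $X$ be a Hilbert space and $F$ as in (\ref{mop}). Let $f$ be continuous and
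satisfy (P1) to (P4), and let $\{\mu_k\}$ be bounded. Then every sequence
$\{(x^k,z^k)\}$ generated by the $(LQDPS)$ method with $q=q_H$ converges
strongly, and $\lim x^k$ is a weak Pareto solution of (\ref{mop}).
\end{theorem}

\begin{proof}
As in \cite{GO,ROG}, optimality in $z$ reads
$\nu_k(1/z_i^k-1/z_i^{k-1})=\frac{\partial f}{\partial z_i}(x^k,z^k)\ge0$. So
$z^k$ decreases to some $z^*\in\R^m_+$.

The sets $\Omega^k$ are nested, convex and weakly compact, and
$x^k\in\Omega^k$. Their intersection $Z$ is therefore nonempty and contains all
weak cluster points of $\{x^k\}$. By (P3), $f(x,z^k)\le f(x^k,z^k)$ for
$x\in\Omega^k$. Hence $x^k$ minimizes $q_H(\cdot,x^{k-1})$ on the convex set
$\Omega^k\supset Z$. Lemma \ref{pull} applies, and $x^k\to x^*\in Z$ strongly.
In particular $r_k\to0$.

Let $w\in Z$ and $0<\tau\le1$. Compare $(x^k,z^k)$ with $(x^k+\tau(w-x^k),z^k)$
in (\ref{lqdps}). By (P2) and the triangle inequality,
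\[
\tau\,[f(x^k,z^k)-f(w,z^k)]\le
\frac{\mu_k}{2}\big[(r_k+\beta\tau\|w-x^k\|)^2-r_k^2\big].
\]
Divide by $\tau$, let $\tau\to0$, and then let $k\to\infty$. This gives
$f(x^*,z^*)\le f(w,z^*)$. A point $w$ with $F_i(w)<F_i(x^*)$ for all $i$ would
belong to $Z$ and, by (P3), would violate this inequality.
\end{proof}

\section{Regularization with a distance}\label{sdist}

This section shows that the usual regularizers do not have the properties just
proved. In a plane with fixed coordinates $y=(y',y'')$, we write $|y|$ for the
Euclidean norm and
\[
Jy=(-y'',y'),\qquad [y,v]=Jy\cdot v=y'v''-y''v'.
\]

\noindent{\bf Rate of convergence:} For the Euclidean norm the worst case is a
slow rotation \cite{BL,GY}. We use the same operators. If the regularizer
depends on the position, the sense of the rotation has to be chosen correctly.

\begin{definition}\label{rev}
A regularizer $d$, differentiable in its first argument, is \emph{reversible} at
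$w$ if the following holds in some two-dimensional subspace $P$. For $x\in w+P$
near $w$ and small $v\in P$, the gradient along $P$ of $d(\cdot,x-v)$ at $x$ is
a continuous function $G(x,v)=L(x,v)+O(|v|^2)$, uniformly in $x$. Here $L$ is
continuous, $L(x,\tau v)=\tau L(x,v)$ for all $\tau\in\R$, and there are $c,C>0$
with
\begin{gather*}
(L(x,v)-L(x,\tilde v))\cdot(v-\tilde v)\ge c|v-\tilde v|^2,\\
|L(x,v)-L(\tilde x,v)|\le C|x-\tilde x|\,|v| .
\end{gather*}
\end{definition}

Every $d$ that is $C^3$ near $(w,w)$, with $\nabla_1d(x,x)=0$ and
$\nabla^2_{11}d(w,w)$ positive definite, is reversible at $w$: take
$L(x,v)=\nabla^2_{11}d(x,x)v$. This covers the usual Bregman distances,
$\varphi$-divergences and logarithmic-quadratic regularizers. Squared distances
of smooth reversible Finsler metrics are also covered, with $L$ given by the
Legendre transform.

\begin{theorem}\label{slow}
Let $\dim X\ge2$, and suppose that either
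\begin{enumerate}
\item[\rm(a)] $d=\frac12q^2$ with $q$ admissible and symmetric or translation
invariant, and $w=0$; or
\item[\rm(b)] $d$ is reversible at $w$.
\end{enumerate}
Then there is $c>0$ with the following property. For every $k\ge1$ and $\mu>0$
there are a maximal monotone operator $T$ with $0\in T(w)$ and points
$x^0,\dots,x^k$, satisfying (\ref{ppm}) with $\mu_j=\mu$, such that
\[
\|x^0-w\|\le1\qquad\text{and}\qquad\dist(0,T(x^k))\ge\frac{c\,\mu}{\sqrt k}.
\]
\end{theorem}

\begin{proof}
By translating and by scaling $T$, assume $w=0$ and $\mu=1$. In case (a), let
$P$ be any two-dimensional subspace. Below, $c$ and $C$ denote positive
constants that may change from line to line but do not depend on $k$ or on
$\omega$. For $\omega\in\R$ define
\[
T_\omega(x)=\{t\in X^*:\ t|_P=-\omega[x,\cdot]\}\quad(x\in P),\qquad
T_\omega(x)=\emptyset\quad(x\notin P).
\]
This operator is monotone and $0\in T_\omega(0)$. It is maximal: a pair
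monotonically related to its graph must have its base point in $P$, since the
values are invariant under adding functionals that vanish on $P$, and on $P$ a
skew linear map is maximal monotone. Also
$\dist(0,T_\omega(x))\ge c|\omega||x|$.

For points of $P$, scheme (\ref{ppm}) says that $\omega[x^j,\cdot]$ is a
subgradient, or the gradient, of $d(\cdot,x^{j-1})|_P$ at $x^j$. In case (a)
this uses the Hahn--Banach theorem. We construct the sequence backwards, as
$x^j=y_{k-j}$.

{\bf (a)} By Proposition \ref{witz}, $q(x,y)=N(x-y)$. Let
$K=\{v\in P:N(v)\le1\}$ and $A(y)=\max_{v\in K}[y,v]$, so that
$c|y|\le A(y)\le C|y|$. When $N$ is a norm, $A$ is its antinorm \cite{MS}. Take
$\omega=1/\sqrt k$ and $y_0\ne0$, and define
\[
y_{j+1}=y_j-\omega A(y_j)v_j,\qquad\text{where } v_j\in K,\ [y_j,v_j]=A(y_j).
\]
The functional $[y_j,\cdot]/A(y_j)$ is at most $N$ on $P$ and equals $N$ at
$v_j$. Moreover $N(y_j-y_{j+1})=\omega A(y_j)$. So $\omega[y_j,\cdot]$ is a
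subgradient of $\frac12N^2|_P$ at $y_j-y_{j+1}$, as required. Next,
\[
A(y_{j+1})=[y_j,v_{j+1}]-\omega A(y_j)[v_j,v_{j+1}]
\le A(y_j)\,(1+C\omega|v_{j+1}-v_j|).
\]
We have $[y_j,y_{j+1}]<0$ and $|y_{j+1}-y_j|\le C\omega|y_j|$. Thus $y_j$ turns
clockwise by an angle of at most $C\omega$ at each step. The support points
$v_j$ then move clockwise on the boundary of $K$, and in $k$ steps they make at
most $1+Ck\omega$ turns. Hence $\sum_{j<k}|v_{j+1}-v_j|\le C(1+k\omega)$, and
\[
A(y_k)\le A(y_0)\exp\big(C\omega(1+k\omega)\big)\le CA(y_0).
\]
Scale the sequence so that $\|y_k\|=1$. Then $|y_0|\ge c$, and
$\dist(0,T_\omega(y_0))\ge c/\sqrt k$.

{\bf (b)} For $y\in P$ near $0$, the map $L(y,\cdot)$ is continuous and strongly
monotone. It is therefore a bijection of $P$ with a Lipschitz inverse. Define
$V(y)$ by $L(y,V(y))=Jy$. The properties of $L$ show that $V$ is Lipschitz, that
$c|y|\le|V(y)|\le C|y|$, and that
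\[
[y,V(y)]=L(y,V(y))\cdot V(y)\ge c|y|^2 .
\]
Let $\epsilon=\pm1$ and let $\omega>0$ be small. Since $L$ is odd and
homogeneous in $v$, we have $L(y,\epsilon\omega V(y))=\epsilon\omega Jy$. The
continuous map
\[
v\mapsto L(y,\cdot)^{-1}\big(\epsilon\omega Jy+L(y,v)-G(y,v)\big)
\]
sends a disc with center $\epsilon\omega V(y)$ and radius $C\omega^2|y|^2$ into
itself. By Brouwer's theorem, $G(y,v)=\epsilon\omega Jy$ for some $v$ in this
disc. So, while $y_j$ stays near $0$, a backward sequence for
$T_{\epsilon\omega}$ can be continued with
\begin{equation}\label{back}
y_{j+1}=y_j-\epsilon\omega V(y_j)+O(\omega^2|y_j|^2).
\end{equation}

In polar coordinates $(\rho,\vartheta)$, the orbits of $V$ and of $-V$ are the
graphs of the solutions of
\[
\frac{d\rho}{d\vartheta}=W(\rho,\vartheta):=\rho\,\frac{y\cdot V(y)}{[y,V(y)]}.
\]
Here $|W|\le C\rho$, and $W$ is uniformly Lipschitz in $\rho$. The return maps
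of $V$ and $-V$ to the positive axis are thus defined near $0$. They are
continuous, increasing and inverse to each other. Either both are the identity
near $0$, or at arbitrarily small radii one of them moves a point strictly
inward. In both cases we can fix $\epsilon$ and small radii $0<\rho_1<\rho_2$
such that the return map $\Pi$ of $-\epsilon V$ satisfies $\Pi(\rho)\le\rho$ on
$[\rho_1,\rho_2]$.

Start (\ref{back}) at $y_0=(\rho_1,0)$ and join the points by segments. At each
point $y$ of this polygon its direction is $-\epsilon V(y)+O(\omega|y|)$. It is
therefore a graph with $d\rho/d\vartheta=W(\rho,\vartheta)+O(\omega\rho)$. Let
$\tilde\rho\in[\rho_1,\rho_2]$. By Gronwall's inequality, a turn that starts on
the axis at a radius $\rho\le\tilde\rho$ stays within radius $C\rho_2$, and it
ends at a radius of at most
\[
\Pi(\rho)+C\omega\le\Pi(\tilde\rho)+C\omega\le\tilde\rho+C\omega .
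\]
Since $\rho_2$ is small, the disc of radius $C\rho_2$ lies in the unit ball of
$X$ and in the region where (\ref{back}) is available. By induction the polygon
completes at least $\lfloor(\rho_2-\rho_1)/(C\omega)\rfloor$ turns in this disc.
Each turn takes at least $c/\omega$ steps. Hence $k$ steps are possible when
$\omega=c_1/\sqrt k$, with $c_1>0$ small and independent of $k$. The residual at
$x^k=y_0$ is at least $c\,c_1\rho_1/\sqrt k$.
\end{proof}

\noindent{\bf Strong convergence:} As in the examples of G\"uler \cite{Guler}
and Hundal \cite{Hundal}, the sequence will make infinitely many quarter turns,
each in a new plane. The next lemma makes one such turn, in an arbitrary norm,
with almost no loss of distance from the origin.

\begin{lemma}\label{arc}
Let $a,b$ be unit vectors such that $\|y'a+y''b\|\ge\max\{|y'|,|y''|\}$ for all
$y',y''\in\R$, and let $0<\varepsilon<1$. There are points
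$y_0=a,y_1,\dots,y_n$ and functionals $u_1,\dots,u_n$ of norm one such that, for
$1\le k\le n$:
\begin{enumerate}
\item[\rm(i)] $\ip{u_k}{y_k-y_{k-1}}=\|y_k-y_{k-1}\|>0$;
\item[\rm(ii)] $\ip{u_k}{y_k}<0$, and $\ip{u_k}{y_j-y_k}>0$ for $j>k$;
\item[\rm(iii)] $y_k\in[0,1)a+[0,1]b$, and $y_n=\varepsilon a+\gamma b$ with
$\gamma\ge(1-\varepsilon)^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Work in the plane spanned by $a=(1,0)$ and $b=(0,1)$. Choose distinct unit
vectors $v_0=b,v_1,\dots,v_M=-a$, in this order in the second quadrant, so that
the coordinates of consecutive vectors differ by at most $\varepsilon/2$. Then
$v_k'<0\le v_k''$ for $k\ge1$. Choose $\xi_k$ so that the functional
$[\xi_k,\cdot]$ has norm one and $[\xi_k,v_k]=1$. By the hypothesis we may take
$\xi_0=a$ and $\xi_M=b$.

The convex set $\{\xi:\|[\xi,\cdot]\|\le1\}$ lies in $[-1,1]^2$. Supporting
lines of a convex curve turn monotonically, so the points $\xi_k$ run
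counterclockwise along the boundary of this set from $a$ to $b$, possibly with
repetitions. Hence $\xi_k'$ is nonincreasing from $1$ to $0$, and $\xi_k''$ is
nondecreasing from $0$ to $1$.

Put $\gamma_k=[\xi_{k-1},v_k]\le1$. Since $[\xi_k-\xi_{k-1},v_{k-1}]\le0$,
\[
\sum_k(1-\gamma_k)=\sum_k[\xi_k-\xi_{k-1},v_k]
\le\sum_k[\xi_k-\xi_{k-1},v_k-v_{k-1}]\le\varepsilon .
\]
So the products $\pi_k=\gamma_1\cdots\gamma_k$, with $\pi_0=1$, lie in
$[1-\varepsilon,1]$. Define $y_k=\varepsilon a+(1-\varepsilon)\pi_k\xi_k$. Then
$[y_k-y_{k-1},v_k]=0$, so $y_k-y_{k-1}=h_kv_k$, where
\[
h_k=[\xi_k,y_k-y_{k-1}]=(1-\varepsilon)\pi_{k-1}[\xi_{k-1},\xi_k]\ge0 .
\]
Discard the indices with $h_k=0$. For the others $\xi_k''>0$, and we let $u_k$
be a norm-one extension of $[\xi_k,\cdot]$ to $X$. Item (i) is now clear. Item
(ii) holds because $\ip{u_k}{y_k}=-\varepsilon\xi_k''<0$ and
$[\xi_k,v_j]=\xi_k'v_j''-\xi_k''v_j'>0$ for $j\ge1$. Item (iii) follows from the
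formula for $y_k$, since each remaining step strictly decreases the first
coordinate.
\end{proof}

We also need the lemma of Krein, Krasnosel'skii and Milman
\cite[Chapter IV, \S2]{Kato}: if $E$ and $E'$ are finite-dimensional subspaces
of a normed space and $\dim E>\dim E'$, then $E$ contains a unit vector at
distance $1$ from $E'$.

\begin{theorem}\label{nonconv}
Let $X$ be an infinite-dimensional normed space and $q$ an admissible symmetric
quasi-distance. There are a convex, Lipschitz and coercive function
$F:X\to\R_+$, with $F(0)=0$, and a sequence
\[
x^k\in\argmin\ \{F(x)+\tfrac12q^2(x,x^{k-1}):\ x\in X\}
\]
that does not converge in norm.
\end{theorem}

\begin{proof}
By Proposition \ref{witz} we may renorm $X$ so that $q(x,y)=\|x-y\|$.

{\bf (i) A polygon.} Let $e_1$ be a unit vector. Suppose that $e_i\ne0$ and the
arcs $1,\dots,i-1$ have been built. Put $a=e_i/\|e_i\|$, and let $a^*$ be a
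norm-one functional with $\ip{a^*}{a}=1$. Choose a two-dimensional subspace on
which $a^*$ and all the functionals of the earlier arcs vanish. In it choose a
unit vector $b$ at distance $1$ from $\R a$. The pair $a,b$ satisfies the
hypothesis of Lemma \ref{arc}. Apply that lemma with $\varepsilon_i=2^{-i-2}$
and multiply the points by $\|e_i\|$. This is arc $i$, and we call its last
point $e_{i+1}$.

By Lemma \ref{arc}(iii),
$(1-\varepsilon_i)^2\le\|e_{i+1}\|/\|e_i\|\le1+\varepsilon_i$. Hence
$\frac12\le\|e_i\|\le2$, all vertices have norm at most $4$, and
\begin{equation}\label{apart}
\|e_{i+1}-e_i\|\ge(1-\varepsilon_i)\|e_i\|\ge\tfrac14 .
\end{equation}
Number the vertices of all the arcs consecutively as $y_0,y_1,\dots$, with
functionals $u_1,u_2,\dots$, and put $h_k=\|y_k-y_{k-1}\|$.

{\bf (ii) Strict separation.} We claim that
\[
\eta_k:=\inf\{\ip{u_k}{y-y_k}:\ y=0\text{ or }y=y_j\text{ with }j>k\}>0 .
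\]
Let $u_k$ belong to arc $i$. The finitely many later vertices of that arc are
covered by Lemma \ref{arc}(ii). By Lemma \ref{arc}(iii) and the choice of the
vectors $b$, there is $\bar\tau<1$ such that $0$ and all the remaining vertices
have the form $y=\tau e_{i+1}+v$, with $0\le\tau\le\bar\tau$ and
$\ip{u_k}{v}=0$. For these points,
\[
\ip{u_k}{y-y_k}=\tau\ip{u_k}{e_{i+1}-y_k}-(1-\tau)\ip{u_k}{y_k}
\ge(1-\bar\tau)\,|\ip{u_k}{y_k}|>0 .
\]

{\bf (iii) The function.} Choose positive integers $n_j$ successively, so large
that the numbers $\lambda_j=h_j/n_j$ decrease and
$\lambda_jh_j\le2^{-j}\lambda_k\eta_k$ for all $1\le k<j$. Put
$c_k=\sum_{j>k}\lambda_jh_j$, so that $c_k\le\lambda_k\eta_k$ for $k\ge1$.
Define
\[
E_k(x)=c_k-\lambda_k\ip{u_k}{x-y_k},\qquad
F(x)=\max\Big\{0,\ \|x\|-4,\ \sup_{k\ge1}E_k(x)\Big\}.
\]
Since $E_k(0)\le0$, we have $F(0)=0$, and $F$ is convex, Lipschitz and coercive.
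For $k<j$ we have $E_k(y_j)\le c_k-\lambda_k\eta_k\le0$. For $k\ge j$ we have
\[
E_k(y_j)\le c_k+\lambda_k(h_{j+1}+\dots+h_k)\le c_j,
\]
with equality when $k=j$ or $k=j+1$. Thus $F$ agrees with its affine minorant
$E_k$ at $y_{k-1}$ and at $y_k$. By convexity they agree on the segment between
these points, where consequently $-\lambda_ku_k\in\partial F$.

Divide the $k$th segment into $n_k$ steps of length $\lambda_k$. For a step from
$x$ to $x^+$, Lemma \ref{arc}(i) gives
$\lambda_ku_k\in\partial(\frac12\|\cdot-x\|^2)(x^+)$. So $x^+$ minimizes
$F+\frac12\|\cdot-x\|^2$. The resulting sequence passes through every $e_i$, and
by (\ref{apart}) it does not converge.
\end{proof}

With $m=1$ and $f(x,z)=F(x)+z$, this sequence is the $x$-part of an $(LQDPS)$
sequence. In infinite dimension, therefore, no admissible symmetric distance can
replace $q_H$ in Theorem \ref{hilbert} or Theorem \ref{pareto}.

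\section{Examples}\label{sex}

\begin{example}
Let $X=\R^2$ with the norm $\|\cdot\|_1$. Its distance is the quasi-distance of
\cite[Example 2.1]{ROG} with all coefficients equal to $1$. Consider the game
$\min_{x_1}\max_{x_2}x_1x_2$ on $Q=[-1,1]^2$. Its operator is
$T(x)=(x_2,-x_1)+N_Q(x)$, where $N_Q$ is the normal cone. With this distance and
$\mu_k=1$, the method runs forever through the cycle
\[
(1,0),\ (1,1),\ (0,1),\ (-1,1),\ (-1,0),\ (-1,-1),\ (0,-1),\ (1,-1).
\]
Indeed, a step $(0,1)$ ending at $(1,x_2)$ satisfies (\ref{qdp}), because
$(-x_2,1)\in[-1,1]\times\{1\}=\partial\|\cdot\|_1(0,1)$. The other steps follow
by rotation. Now replace the distance by $q_\theta$, with $\theta$ as small as
desired. The iterates lie in $Q$, so Proposition \ref{uniform} gives the
residual $O(1/k)$.
\end{example}

\begin{example}
Rocha, Oliveira and Greg\'orio \cite{ROG} ask for an economic reading of
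quasi-distance methods with several objectives. Here is one. Each of $m$ agents
chooses $x_i$ in a closed convex subset $Q_i$ of the ball of radius $\ell$ of a
finite-dimensional normed space. The cost $F_i(x)$ of agent $i$ is convex and
differentiable in $x_i$, and the operator
$T(x)=(\nabla_iF_i(x)+N_{Q_i}(x_i))_i$ is monotone. In period $k$ the agents
play a Nash equilibrium of the game with costs
\[
F_i(x)+\frac\mu2\,q_\theta^2(x_i,x_i^{k-1}).
\]
The origin represents a habit: moving straight back towards it is slightly
cheaper than moving away from it.

This is the $(QDP)$ method for $q=(\sum_iq_i^2)^{1/2}$, where
$q_i=q_\theta(x_i,y_i)$. The map $q$ is admissible on the $\ell_2$-sum of the
spaces. With $\kappa=\theta/(30\Lambda(\ell))$, Proposition \ref{defH} gives
\[
(q-D_q)^2\le\sum_iq_i^2(1-\kappa q_i)\le q^2-\kappa q^3/\sqrt m,
\]
so $D_q\ge\kappa q^2/(2\sqrt m)$. By Proposition \ref{uniform}, in period $k$ no
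agent can lower $F_i$ by more than
$2\ell\|t^k\|=O(\sqrt m\,\ell^2\mu/(\theta k))$ through a unilateral change.
With symmetric costs to change, the agents of the previous example never
approach equilibrium.
\end{example}

\section{Conclusions}

Rocha, Oliveira and Greg\'orio \cite{ROG} showed that a proximal method
tolerates a quasi-distance. We have shown that it can profit from one. A single
fixed quasi-distance gives the optimal residual $O(1/k)$ for monotone inclusions
in any normed space. In a Hilbert space, an arbitrarily small asymmetry gives
this rate and also strong convergence, and it makes the multi-objective method
of \cite{ROG} converge strongly. Admissible symmetric distances give neither
improvement.

These results have limits. The rates count exact proximal steps, which may be
harder to compute than Euclidean ones, and the constant in Theorem \ref{main} is
large and has not been optimized. For problem (\ref{mop}) the gain proved is
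strong convergence, not a better rate. Convergence of the whole sequence is
proved only in Hilbert spaces. Finally, Theorem \ref{slow} does not cover
symmetric distances that are neither convex nor regular in the sense of
Definition \ref{rev}, and we do not know whether such a distance can accelerate
the method.

\begin{thebibliography}{99}
\bibitem{BL} H. Brezis and P.-L. Lions, Produits infinis de r\'esolvantes,
Israel J. Math. 29 (1978), 329--345.
\bibitem{GO} R. Greg\'orio and P. R. Oliveira, A logarithmic-quadratic proximal
point scalarization method for multiobjective programming, J. Global Optim. 49
(2011), 281--291.
\bibitem{GY} G. Gu and J. Yang, Tight sublinear convergence rate of the proximal
point algorithm for maximal monotone inclusion problems, SIAM J. Optim. 30
(2020); arXiv:1904.05495.
\bibitem{Guler} O. G\"uler, On the convergence of the proximal point algorithm
for convex minimization, SIAM J. Control Optim. 29 (1991), 403--419.
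\bibitem{Halpern} B. Halpern, Fixed points of nonexpanding maps, Bull. Amer.
Math. Soc. 73 (1967), 957--961.
\bibitem{HS} J. Hofbauer and S. Sorin, Best response dynamics for continuous
zero-sum games, Discrete Contin. Dyn. Syst. Ser. B 6 (2006), 215--224.
\bibitem{Hundal} H. S. Hundal, An alternating projection that does not converge
in norm, Nonlinear Anal. 57 (2004), 35--61.
\bibitem{Kato} T. Kato, Perturbation Theory for Linear Operators, Springer,
1966.
\bibitem{Kim} D. Kim, Accelerated proximal point method for maximally monotone
operators, Math. Program. 190 (2021), 57--87.
\bibitem{LP} E. Laude and P. Patrinos, Anisotropic proximal point algorithm,
arXiv:2312.09834.
\bibitem{LM} N. Lehdili and A. Moudafi, Combining the proximal algorithm and
Tikhonov regularization, Optimization 37 (1996), 239--252.
\bibitem{Lieder} F. Lieder, On the convergence rate of the Halpern-iteration,
Optim. Lett. 15 (2021), 405--418.
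\bibitem{Martinet} B. Martinet, R\'egularisation d'in\'equations
variationnelles par approximations successives, Rev. Fran\c{c}aise Informat.
Recherche Op\'erationnelle 4 (1970), 154--158.
\bibitem{MS} H. Martini and K. J. Swanepoel, Antinorms and Radon curves,
Aequationes Math. 72 (2006), 110--138.
\bibitem{Matthews} S. G. Matthews, Partial metric topology, Ann. New York Acad.
Sci. 728 (1994), 183--197.
\bibitem{Moreno} F. G. Moreno, P. R. Oliveira and A. Soubeyran, A proximal
algorithm with quasi distance. Application to habit's formation, Optimization 61
(2012), 1383--1403.
\bibitem{PT} A. Papadopoulos and M. Troyanov, Weak Finsler structures and the
Funk weak metric, Math. Proc. Cambridge Philos. Soc. 147 (2009), 419--437.
\bibitem{PR} J. Park and E. K. Ryu, Exact optimal accelerated complexity for
fixed-point iterations, Proceedings of ICML, 2022.
\bibitem{ROG} R. A. Rocha, P. R. Oliveira and R. Greg\'orio, Logarithmic
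quasi-distance proximal point scalarization method for multi-objective
programming, arXiv preprint, May 2013. Journal version, with M. Souza: Appl.
Math. Comput. 273 (2016), 856--867.
\bibitem{ROGS} R. A. Rocha, P. R. Oliveira, R. M. Greg\'orio and M. Souza, A
proximal point algorithm with quasi-distance in multi-objective optimization, J.
Optim. Theory Appl. 171 (2016), 964--979.
\bibitem{Rock70} R. T. Rockafellar, On the maximality of sums of nonlinear
monotone operators, Trans. Amer. Math. Soc. 149 (1970), 75--88.
\bibitem{Rock76} R. T. Rockafellar, Monotone operators and the proximal point
algorithm, SIAM J. Control Optim. 14 (1976), 877--898.
\bibitem{Sabach} S. Sabach and S. Shtern, A first order method for solving
convex bilevel optimization problems, SIAM J. Optim. 27 (2017), 640--660.
\bibitem{SS} M. V. Solodov and B. F. Svaiter, Forcing strong convergence of
proximal point iterations in a Hilbert space, Math. Program. 87 (2000),
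189--202.
\bibitem{SPR} J. J. Suh, J. Park and E. K. Ryu, Continuous-time analysis of
anchor acceleration, Proceedings of NeurIPS, 2023; arXiv:2304.00771.
\bibitem{Witzgall} C. Witzgall, On convex metrics, J. Res. Nat. Bur. Standards
69B (1965), 175--177.
\bibitem{Xu} H.-K. Xu, A regularization method for the proximal point algorithm,
J. Global Optim. 36 (2006), 115--125.
\bibitem{Zeidler} E. Zeidler, Nonlinear Functional Analysis and its Applications
II/B, Springer, 1990.
\end{thebibliography}
\end{document}
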